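# Reliability Functions and Exact Error Orders of Quantum Soft Covering and Privacy Amplification for Rényi Orders Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Qiu and Zhang found the reliability functions of quantum soft covering with i.i.d. codebooks, and of privacy amplification with random binning, under the sandwiched Rényi divergence of order $\alpha\ge2$. They left the orders $0<\alpha<2$ open. We settle these orders for finite-dimensional memoryless classical–quantum sources (non-product, in the case of soft covering), at every positive rate strictly on the reliable side of the Rényi threshold. Moreover, we determine the error up to constant factors, and we need only three-wise independence. The exponents have the classical form at all these rates, while the polynomial prefactor detects noncommutativity. For $0<\alpha<2$ and key rates above a critical rate, the same order is optimal among all hash functions. For $\alpha>2$, random binning is optimal up to a constant factor whenever the sandwiched term determines its exponent. The main tools are a dimension-free splitting inequality and a local limit estimate for the overlap of two noncommuting spectral decompositions.

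## 1 Introduction

Trace functionals of the form $\operatorname{Tr}Y^\alpha$ measure how well a sum of random positive operators approximates its mean. They enter quantum information theory through the sandwiched Rényi divergence [2, 3],

$$
D_\alpha(\rho\|\sigma)=\frac{\ln Q_\alpha(\rho\|\sigma)}{\alpha-1},\qquad
Q_\alpha(\rho\|\sigma)=\operatorname{Tr}\Big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^{\alpha}.
$$

Two tasks lead to such sums. In soft covering, the sum runs over the channel outputs of a random codebook. In privacy amplification, it runs over the source strings in one bin of a hash function.

Li, Qiu and Zhang [1] determined the exponential decay rate of the error in both tasks for $\alpha\ge2$. Each exponent is the minimum of two terms, one involving the sandwiched divergence and the other their mixed-order divergence

$$
D_2^{(\alpha)}(\rho\|\sigma)=\ln\operatorname{Tr}\rho\,\sigma^{\frac{1-\alpha}{\alpha}}\rho\,\sigma^{-\frac1\alpha}.
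$$

Their first open problem asks for the exponents when $0<\alpha<2$. It also asks whether the critical rate that limits earlier converse methods is intrinsic to quantum soft covering.

We solve this problem and also find the polynomial prefactors. Let $\rho_{XE}$ be a finite-dimensional classical–quantum (C-Q) state with sandwiched mutual informations $I_p$ and conditional entropies $H_p$. For $0<\alpha<2$ put $a=\max\{\alpha,1\}$. We prove the following.

1. **Trace estimates (Sect. 4).** For $1<\alpha<2$ and independent summands, a single-summand quantity determines the one-shot error $\mathbb EQ_\alpha-1$ within the factor $1/(\alpha-1)$, in every dimension. We also prove the splitting and overlap estimates behind the prefactors.

2. **Quantum soft covering (Sect. 5).** For a non-product state, a rate $R>I_a$ and three-wise independent codewords, the error at blocklength $n$ has exact order $n^{-\kappa}e^{-nE_{\rm sc}^{(\alpha)}}$, where
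$$
E_{\rm sc}^{(\alpha)}=\max_{a\le p\le2}\,(p-1)(R-I_p).
$$
Thus the formula is not limited by a critical rate. The power $\kappa$ is given in (3). When the maximizer $p_*$ is interior, $\kappa=1/2$ if all conditional states commute with their average, and $\kappa=p_*/2$ otherwise. See Theorem 9.

3. **Quantum privacy amplification (Sect. 6).** For $0<R<H_a$ and strongly 3-universal hashing, the same statement holds with
$$
E_{\rm pa}^{(\alpha)}=\max_{a\le p\le2}\,(p-1)(H_p-R).
$$
Above a critical rate, no hash function improves on this by more than a constant factor. For $\alpha>2$ we likewise extend the converse of [1] from random binning to all hash functions, whenever its sandwiched term attains the minimum. See Theorems 12 and 13.

*Prior works.* For classical soft covering, the exact random coding exponent was found in [4] for the relative entropy, in [5] for Rényi orders up to two, and in [6] for higher orders. Yassaee [7] obtained the exact order for the relative entropy and total variation.

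For quantum privacy amplification, Hayashi [8] proved the achievability of $E_{\rm pa}^{(1)}$. Li, Yao and Hayashi [9] matched it above a critical rate, and treated the purified distance and the orders in $(1,2]$ in the same way. Those exponents are therefore known, and in that range our contribution is the exact order. Dimension-free achievability bounds in relative entropy for several covering problems appear in [10], and an ensemble-tight bound for decoupling appears in [11].

After [1], strong converse exponents were found in [12]. The trace-distance reliability functions were settled by Cheng, Gao, Li and Qiu [13] and, for privacy amplification, by Regula and Cheng [14]. These are different formulas, involving information quantities optimized over the reference state. Asymptotics up to constant factors in quantum Stein's lemma are proved in [15].

Several of our ingredients are borrowed. We combine the Nussbaum–Szkoła distribution [16] with exponential tilting in the manner of Bahadur and Rao [17], and we group eigenvalues logarithmically as in [18]. The operator concavity step in Proposition 4 follows [8, 9]. Converse arguments based on moments of sums of single-summand tests also underlie [13, 14].

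Sect. 2 fixes notation. Sect. 3 introduces a model that covers both tasks, and Sect. 4 proves the estimates for it. Sects. 5 and 6 contain the main theorems, and Sect. 7 lists remaining questions.

## 2 Preliminaries

### 2.1 Basic Notation

Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are natural. We write $\|\cdot\|_r$ for the Schatten (quasi-)norms and $D_1$ for the Umegaki relative entropy.

Let $\rho$ be a state and $\sigma>0$. The function $\alpha\mapsto D_\alpha(\rho\|\sigma)$ is continuous and nondecreasing on $(0,\infty)$, and $\ln Q_\alpha(\rho\|\sigma)$ is convex in $\alpha\ge1$ [2, 19]. The latter function is real analytic on $(0,\infty)$, because $\rho^{1/2}\sigma^{(1-\alpha)/\alpha}\rho^{1/2}$ is analytic in $\alpha$ and positive definite on $\operatorname{supp}\rho$.

For $\rho_{XE}=\sum_xP_X(x)|x\rangle\langle x|\otimes\rho_E^x$ we assume, without loss of generality, that $P_X>0$ and $\rho_E>0$. We put

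$$
I_p=D_p(\rho_{XE}\|\rho_X\otimes\rho_E),\qquad
H_p=-D_p(\rho_{XE}\|\mathbb 1\otimes\rho_E),\qquad
H_2^{(\alpha)}=-D_2^{(\alpha)}(\rho_{XE}\|\mathbb 1\otimes\rho_E).
$$

The state is called *commuting* if $[\rho_E^x,\rho_E]=0$ for all $x$. The states $\rho_E^x$ need not commute with one another.

We write $u_n\lesssim v_n$ if $u_n\le Cv_n$ for $n\ge n_0$, where $C$ and $n_0$ depend only on the single-letter data, the rate and the orders. They never depend on the codebook or hash ensemble. The symbol $\asymp$ means that this holds in both directions, and $u_n\sim v_n$ means $u_n/v_n\to1$.

## 3 Random Sums and Their Tilted Distributions

A *model* consists of a state $\sigma>0$, weights $\mu_x>0$ and operators $\tau_x\ge0$, indexed by $x\in\mathcal X$, with $\sum_x\mu_x\tau_x=\sigma$. It is *commuting* if all $\tau_x$ commute with $\sigma$.

A *sample* is a finitely supported random vector $N=(N_x)$ of nonnegative integers with $\mathbb EN_x=\mu_x$. Put $\hat\tau=\sum_xN_x\tau_x$. The error of the sample is the following divergence between two states:

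$$
\Delta_\alpha:=D_\alpha\Big(\bigoplus_N\Pr(N)\,\hat\tau\,\Big\|\bigoplus_N\Pr(N)\,\sigma\Big).
$$

For $\alpha\neq1$ it equals $(\alpha-1)^{-1}\ln\mathbb EQ_\alpha(\hat\tau\|\sigma)$. We shall use two conditions on samples.

- **(P)** $\mathbb EN_xN_{x'}\le\mu_x\mu_{x'}+\delta_{xx'}\mu_x$ for all $x,x'$.
- **(T)** $N_x=\#\{i:\xi_i=x\}$ for finitely many three-wise independent random variables $\xi_i\in\mathcal X\sqcup\{0\}$. Operators indexed by the extra symbol $0$ are zero.

We regard a family $Y=(Y_x)$ as a block-diagonal operator, and $\sigma$ as a constant family. For families we use the weighted trace and its norms,

$$
\operatorname{tr}Y=\sum_x\mu_x\operatorname{Tr}Y_x,\qquad \|Y\|_r=(\operatorname{tr}|Y|^r)^{1/r}.
$$

Hölder's inequality holds for these norms, and $\operatorname{tr}\tau=1$. For $p\ge1$ define

$$
G=\sigma^{\frac{1-p}{2p}}\tau\,\sigma^{\frac{1-p}{2p}},\qquad Z_p=\operatorname{tr}G^p,\qquad\psi(p)=\ln Z_p .
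$$

Since $Z_p=Q_p(\bigoplus_x\mu_x\tau_x\|\bigoplus_x\mu_x\sigma)$, the function $\psi$ is convex and analytic, with $\psi(1)=0$.

An *$n$-fold model* has state $\sigma^{\otimes n}$ and

$$
\mu_{x^n}=c_n\prod_i\mu_{x_i},\qquad\tau_{x^n}=c_n^{-1}\bigotimes_i\tau_{x_i},\qquad c_n\in[\tfrac12,2].\tag{1}
$$

The factor $c_n$ accounts for rounding the number of codewords or bins. We reserve $\psi$ for the single-letter model, so in the $n$-fold model $Z_p=c_n^{1-p}e^{n\psi(p)}$.

Let $0<\alpha<2$ and $a=\max\{\alpha,1\}$. The rate conditions in our theorems will read

$$
\psi(\alpha)<0\ \text{ if }\alpha>1,\qquad\psi'(1)<0\ \text{ if }\alpha\le1.\tag{2}
$$

Under (2), analyticity shows that $\psi$ is not constant on any interval. Hence $\psi$ has a unique minimizer $p_*$ on $[a,2]$, with $p_*>1$ and $\psi(p_*)<0$. Exactly one of the following regimes occurs, and we define $\kappa$ accordingly:

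$$
\begin{array}{c|c|c|c|c}
\text{regime}&\text{condition}&p_*&\kappa\ \text{(commuting)}&\kappa\ \text{(noncommuting)}\\ \hline
\mathrm{I}&\psi'(a)\ge0&\alpha&0&0\\
\mathrm{II}&\psi'(a)<0<\psi'(2)&\text{in }(a,2)&1/2&p_*/2\\
\mathrm{III}&\psi'(2)\le0&2&0&1/2
\end{array}\tag{3}
$$

Regime I occurs only for $\alpha>1$. We set $\Phi_n=n^{-\kappa}e^{n\psi(p_*)}$.

Now fix $p>1$ and choose an orthonormal eigenbasis of each $G_x$. In the commuting case we take common eigenvectors of $G_x$ and $\sigma$. In an $n$-fold model we take product vectors. Let $h$ index the basis vectors $v_h$ with nonzero eigenvalue. Write that eigenvalue as $e^{K_h/p}$, and let $x(h)$ be the corresponding letter.

The *tilted distribution of order $p$* is the law of the following pair $(K,L)$. Draw $h$ with probability $\omega_h=\mu_{x(h)}e^{K_h}/Z_p$ and set $K=K_h$. Then let $L$ be the outcome of measuring $\ln\sigma$ in the state $v_h$.

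In the $n$-fold model, $(K+p\ln c_n,L)$ is a sum of $n$ independent copies of the single-letter pair.

**Lemma 1.** *The single-letter pair satisfies $\mathbb E(K-L)=p\,\psi'(p)$. If $\psi'(p)=0$ and $\psi(p)<0$, then $\operatorname{Var}(K-L)>0$.*

*Proof.* We have $dG/dp=-(G\ln\sigma+\ln\sigma\,G)/(2p^2)$. Therefore

$$
dZ_p/dp=\operatorname{tr}G^p(\ln G-p^{-1}\ln\sigma),
$$

which is the first claim. Next,

$$
\mathbb E\,e^{(1-1/p)(L-K)}=Z_p^{-1}\operatorname{tr}G\sigma^{1-1/p}=Z_p^{-1}.
$$

If $K-L$ had mean zero and variance zero, this would force $\psi(p)=0$. ∎

For $k\in\mathbb Z$, let $P_k$ be the spectral projection of $\sigma$ for $[e^k,e^{k+1})$. Put

$$
q_h(k)=\langle v_h|P_k|v_h\rangle=\Pr(\lfloor L\rfloor=k\mid h),\qquad
\Lambda(f)=\sum_ke^k\operatorname{tr}f\big(e^{-k}P_k\tau P_k\big).
$$

**Lemma 2.** *If $f:[0,\infty)\to[0,\infty)$ is convex with $f(0)=0$, then*

$$
\Lambda(f)\ge Z_p\sum_{h,k}\omega_h\,e^{-(K_h-k)}f\big(e^{(K_h-k)/p}q_h(k)\big).
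$$

*Proof.* The operator $P_k\tau_xP_k$ has the same nonzero eigenvalues as $G_x^{1/2}\sigma^{1-1/p}P_kG_x^{1/2}$. The diagonal entry of the latter at $v_h$ is at least $e^{K_h/p}e^{k(1-1/p)}q_h(k)$. The function $f$ is nondecreasing. Apply Lemma 14(a) and substitute $\mu_{x(h)}=Z_p\omega_he^{-K_h}$. ∎

## 4 Mathematical Tools and Trace Estimates

For $\alpha>1$ we use the notation

$$
A=\sigma^{\frac{1-\alpha}{2\alpha}}\tau\,\sigma^{\frac{1-\alpha}{2\alpha}},\qquad B=\sigma^{1/\alpha},\qquad S=\sum_xN_xA_x .
$$

Then $\mathbb ES=B$, $\operatorname{Tr}B^\alpha=1$, $\operatorname{tr}A^\alpha=Z_\alpha$ and $Q_\alpha(\hat\tau\|\sigma)=\operatorname{Tr}S^\alpha$.

### 4.1 A Splitting Inequality and One-Shot Bounds

Let $1<\alpha<2$, and let $(u_j)$ be an orthonormal eigenbasis of $B$, with eigenvalues $b_j$. Define

$$
J=\operatorname{tr}A\big[(B+A)^{\alpha-1}-B^{\alpha-1}\big],\qquad
\|Y\|_B^2=\sum_{x,i,j}\mu_x\frac{|\langle u_i|Y_x|u_j\rangle|^2}{\max\{b_i,b_j\}^{2-\alpha}}.
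$$

**Theorem 3.** *Let $1<\alpha<2$. Then $J\le Z_\alpha$. Moreover, for every decomposition $A=Y+Y'$ into arbitrary families,*

$$
J\le C_\alpha\big(\|Y\|_B^2+\|Y'\|_\alpha^\alpha\big),
$$

*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* Put $r=\alpha/(\alpha-1)>2$, $U=(B+A)^{\alpha-1}$, $V=B^{\alpha-1}$ and $T=U-V$. Hölder's inequality and Lemma 14(c) give

$$
J=\operatorname{tr}AT\le\|A\|_\alpha\|A^{\alpha-1}\|_r=Z_\alpha.
$$

For the second claim we bound two norms of $T$ in terms of $J$. Fix $x$, let $B+A_x=\sum_ic_i|e_i\rangle\langle e_i|$, and put $w_{ij}=|\langle e_i|u_j\rangle|^2$. Then

$$
\operatorname{Tr}A_xT_x=\sum_{i,j}w_{ij}(c_i-b_j)(c_i^{\alpha-1}-b_j^{\alpha-1}),\qquad
\operatorname{Tr}T_xB^{2-\alpha}T_x=\sum_{i,j}w_{ij}\,b_j^{2-\alpha}(c_i^{\alpha-1}-b_j^{\alpha-1})^2 .
$$

Since $|t^{\alpha-1}-1|\le|t-1|$ for $t\ge0$, the second sum is at most the first. As $T$ is self-adjoint, it follows that

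$$
\sum_{x,i,j}\mu_x|\langle u_i|T_x|u_j\rangle|^2\max\{b_i,b_j\}^{2-\alpha}\le2\operatorname{tr}TB^{2-\alpha}T\le2J.\tag{4}
$$

Next, $U^{r-1}=B+A$ and $V^{r-1}=B$. Averaging the tangent inequalities of the convex functional $\|\cdot\|_r^r$ at $U$ and at $V$ gives

$$
\Big\|\frac{U+V}2\Big\|_r^r\ge\frac{\|U\|_r^r+\|V\|_r^r}2-\frac r4J .
$$

Lemma 14(d) now yields $\|T\|_r^r\le r2^{r-2}J$. This use of the Clarkson–McCarthy inequality is as in [1]; see also [20].

Together with (4), Cauchy–Schwarz and Hölder, we obtain

$$
J\le|\operatorname{tr}YT|+|\operatorname{tr}Y'T|\le\sqrt{2J}\,\|Y\|_B+(r2^{r-2}J)^{1/r}\|Y'\|_\alpha .
$$

One of the last two terms is at least $J/2$, and either case proves the claim. ∎

**Proposition 4.** *Let $1<\alpha<2$.*

*(a) Under (P), $\mathbb EQ_\alpha(\hat\tau\|\sigma)-1\le J$.*

*(b) Suppose (T) holds with mutually independent $\xi_i$. Put $\mathcal G=\sum_i\big[\mathbb EQ_\alpha(\sigma+\tau_{\xi_i}-\mathbb E\tau_{\xi_i}\|\sigma)-1\big]$. Then*

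$$
\mathcal G\le\mathbb EQ_\alpha(\hat\tau\|\sigma)-1\le\frac{\mathcal G}{\alpha-1}.
$$

*Proof.* (a) Let $\mathbb E^x$ denote expectation with the density $N_x/\mu_x$. Condition (P) gives $\mathbb E^xS\le B+A_x$. By operator concavity and monotonicity of $t^{\alpha-1}$,

$$
\mathbb E\operatorname{Tr}S^\alpha=\sum_x\mu_x\mathbb E^x\operatorname{Tr}A_xS^{\alpha-1}\le\operatorname{tr}A(B+A)^{\alpha-1}.
$$

Subtract $1=\operatorname{tr}AB^{\alpha-1}$.

(b) Put $Y_i=A_{\xi_i}-\mathbb EA_{\xi_i}$ and $S_i=B+\sum_{j\le i}Y_j$. Both $S_i$ and $B+Y_i$ are positive semidefinite. Independence and the joint convexity in Lemma 14(e) give

$$
\mathbb E\operatorname{Tr}S_i^\alpha-\mathbb E\operatorname{Tr}S_{i-1}^\alpha=\mathbb E\,\mathfrak B_\alpha(S_{i-1}+Y_i,S_{i-1})\ge\mathbb E\,\mathfrak B_\alpha(B+Y_i,B).
$$

The right sides sum to $\mathcal G$, which proves the lower bound.

For the upper bound put $T_i=(B+Y_i)^{\alpha-1}-B^{\alpha-1}$. Operator concavity gives $\mathbb E[S^{\alpha-1}\mid\xi_i]\le B^{\alpha-1}+T_i$ and $\mathbb ET_i\le0$. Hence

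$$
\mathbb E\operatorname{Tr}S^\alpha-1\le\sum_i\mathbb E\operatorname{Tr}A_{\xi_i}T_i\le\sum_i\mathbb E\operatorname{Tr}Y_iT_i .
$$

The weighted AM–GM inequality $t\le(2-\alpha)t^\alpha+(\alpha-1)t^{\alpha-1}$ is equivalent to

$$
(\alpha-1)(t-1)(t^{\alpha-1}-1)\le t^\alpha-1-\alpha(t-1).
$$

Expanding in the eigenbases of $B+Y_i$ and $B$, as in Theorem 3, we conclude that $(\alpha-1)\operatorname{Tr}Y_iT_i\le\mathfrak B_\alpha(B+Y_i,B)$. ∎

### 4.2 One-Shot Converse Estimates

**Lemma 5.** *For every $\alpha>0$, $\Delta_\alpha\ge\min\{\alpha,1\}\Delta_{1/2}$. For every self-adjoint $W$, which may depend on the sample,*

$$
\Delta_{1/2}\ge\mathbb E\big[\operatorname{Tr}(\hat\tau-\sigma)W-\operatorname{Tr}(\hat\tau+\sigma)W^2\big].\tag{5}
$$

*Proof.* For $\alpha\ge1/2$ the first claim follows from monotonicity in the order. For $\alpha<1/2$ and states $\rho,\rho'$, Hölder's inequality gives

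$$
\|\rho^{1/2}\rho'^{\frac{1-\alpha}{2\alpha}}\|_{2\alpha}\le\|\rho^{1/2}\rho'^{1/2}\|_1\,\|\rho'^{\frac{1-2\alpha}{2\alpha}}\|_{\frac{2\alpha}{1-2\alpha}}=Q_{1/2}(\rho\|\rho').
$$

Thus $Q_\alpha\le Q_{1/2}^{2\alpha}$, that is, $D_\alpha\ge\frac\alpha{1-\alpha}D_{1/2}$.

For (5), put $Y=1-W+W^2>0$. Since $Y(1+W+W^2)=1+W^2+W^4$, we have $Y^{-1}\le1+W+W^2$. Cauchy–Schwarz gives

$$
2Q_{1/2}(\hat\tau\|\sigma)\le\operatorname{Tr}\hat\tau Y+\operatorname{Tr}\sigma Y^{-1}.
$$

Now use $\mathbb E\operatorname{Tr}\hat\tau=1$ and $\Delta_{1/2}\ge2-2\,\mathbb EQ_{1/2}(\hat\tau\|\sigma)$. ∎

Let $f_1(t)=(t-6)_+$ and $f_2(t)=t^2/(1+t)$. Both satisfy the hypotheses of Lemma 2.

**Proposition 6.** *(a) Every sample satisfies $\Delta_{1/2}\ge\Lambda(f_1)/24$.*

*(b) There is a family $0\le T\le1$ with $\operatorname{tr}\tau T=\Lambda(f_2)$ and $\operatorname{tr}\sigma T\le e$ such that, under (T),*

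$$
\Delta_{1/2}\ge\frac{\Lambda(f_2)}{30}-\frac\delta{10},\qquad\delta:=\sum_i\operatorname{Tr}(\mathbb E\tau_{\xi_i})(\mathbb ET_{\xi_i}).
$$

*Proof.* Put $\tilde\sigma=\sum_ke^kP_k$, so that $\tilde\sigma\le\sigma\le e\tilde\sigma$.

(a) Let $\Pi$ be the sum over $k$ of the spectral projections of $P_k\hat\tau P_k$ for $(6e^k,\infty)$. Then

$$
\operatorname{Tr}\sigma\Pi\le\tfrac e6\operatorname{Tr}\hat\tau\Pi\le\tfrac12\operatorname{Tr}\hat\tau\Pi.
$$

With $W=\Pi/6$, inequality (5) gives $\Delta_{1/2}\ge\frac1{24}\mathbb E\operatorname{Tr}\hat\tau\Pi$. By Lemma 14(b),

$$
\operatorname{Tr}\hat\tau\Pi\ge\sum_ke^k\operatorname{Tr}f_1(e^{-k}P_k\hat\tau P_k)\ge\sum_{k,x}N_x\,e^k\operatorname{Tr}f_1(e^{-k}P_k\tau_xP_k).
$$

The last expression has expectation $\Lambda(f_1)$.

(b) Put $U=\sum_ke^{-k}P_k\tau P_k$, $T=U(1+U)^{-1}$ and $\Lambda=\Lambda(f_2)$. The families $U$ and $T$ commute with every $P_k$. Therefore

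$$
\operatorname{tr}\tau T=\operatorname{tr}\tilde\sigma UT=\Lambda,\qquad
\operatorname{tr}\sigma T^2\le e\operatorname{tr}\tilde\sigma UT=e\Lambda,\qquad
\operatorname{tr}\sigma T\le e\operatorname{tr}\tilde\sigma U=e .
$$

Let $T_i^\circ=T_{\xi_i}-\mathbb ET_{\xi_i}$, $\tau_i^\circ=\tau_{\xi_i}-\mathbb E\tau_{\xi_i}$ and $V=\sum_iT_i^\circ$. By (T), a product of at most three such centered factors has mean zero if some index occurs exactly once. Hence

$$
\mathbb E\operatorname{Tr}(\hat\tau-\sigma)V=\Lambda-\delta,\qquad\mathbb E\operatorname{Tr}\sigma V^2\le e\Lambda.
$$

Using $(T_i^\circ)^2\le2T_{\xi_i}+2\,\mathbb ET_{\xi_i}$, we also get

$$
\mathbb E\operatorname{Tr}(\hat\tau-\sigma)V^2=\sum_i\mathbb E\operatorname{Tr}\tau_i^\circ(T_i^\circ)^2\le\sum_i\mathbb E\operatorname{Tr}\tau_{\xi_i}(T_i^\circ)^2\le2\Lambda+2\delta .
$$

With $W=V/15$, inequality (5) gives

$$
\Delta_{1/2}\ge\frac{\Lambda-\delta}{15}-\frac{(2e+2)\Lambda+2\delta}{225}.
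$$

The claim follows because $2e+2<7.5$. ∎

In regime I, pinching by all the $P_k$ can lose a power of $n$. We use only two spectral blocks there.

**Proposition 7.** *Let $\alpha>1$, and let $(K,L)$ have the tilted distribution of order $\alpha$. For every sample, all $\beta,u\in\mathbb R$ and $0<\epsilon<1$,*

$$
\mathbb EQ_\alpha(\hat\tau\|\sigma)-1\ge(1-\epsilon)Z_\alpha\Big[\Pr(L\le\beta,\ K\ge\beta+u)^\alpha-(\alpha/\epsilon)^{\frac\alpha{\alpha-1}}e^{-u}\Big].
$$

*Proof.* Let $P$ be the spectral projection of $\sigma$ for $(0,e^\beta]$, and put $t=(\alpha/\epsilon)^{1/(\alpha-1)}e^{\beta/\alpha}$. Let $Y_x$ be the spectral part of $PA_xP$ with eigenvalues greater than $t$. Pinching and Lemma 14(b) give

$$
\operatorname{Tr}S^\alpha\ge\operatorname{Tr}(P^\perp SP^\perp)^\alpha+\operatorname{Tr}\Big(\sum_xN_x(PA_xP-Y_x)\Big)^\alpha+\sum_xN_x\operatorname{Tr}Y_x^\alpha .
$$

Take expectations and apply Jensen's inequality to the first two terms. Then apply the tangent inequality at $PB$ to the second term. This gives

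$$
\mathbb E\operatorname{Tr}S^\alpha-1\ge\operatorname{tr}Y^\alpha-\alpha\operatorname{tr}(PB)^{\alpha-1}Y\ge(1-\epsilon)\operatorname{tr}Y^\alpha,
$$

where we used $PB\le e^{\beta/\alpha}$ and $Y\le t^{1-\alpha}Y^\alpha$.

Put $f(y)=(y^\alpha-t^\alpha)_+$ and $q_h=\langle v_h|P|v_h\rangle=\Pr(L\le\beta\mid h)$. By Lemma 14(a),

$$
\operatorname{tr}Y^\alpha\ge\operatorname{tr}f(A^{1/2}PA^{1/2})\ge\sum_h\mu_{x(h)}f(e^{K_h/\alpha}q_h)\ge Z_\alpha\sum_{h:\,K_h\ge\beta+u}\omega_h\big(q_h^\alpha-t^\alpha e^{-\beta-u}\big).
$$

Jensen's inequality, applied to $q_h\mathbf 1\{K_h\ge\beta+u\}$, finishes the proof. ∎

### 4.3 An Overlap Estimate

Fix $p>1$, and let $\Pi_j$ be the spectral projection of the family $G^p$ for $[e^j,e^{j+1})$. Define

$$
m_r(l)=Z_p^{-1}\sum_je^j\operatorname{tr}(\Pi_jP_{j-l}\Pi_j)^r,\qquad l\in\mathbb Z,\quad1\le r\le2 .
$$

Put $\eta=1$ for a commuting model and $\eta=n^{-1/2}$ otherwise.

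**Theorem 8.** *Suppose that the single-letter variable $K-L$ has positive variance. Then the $n$-fold model satisfies*

$$
\sup_lm_r(l)\lesssim n^{-1/2}\eta^{\,r-1},\qquad1\le r\le2 .
$$

*Proof.* By Lemma 15(a),

$$
m_r(l)\le m_1(l)\le\Pr(\lfloor K\rfloor-\lfloor L\rfloor=l)\lesssim n^{-1/2},
$$

uniformly in $l$. This settles the commuting case. Hölder's inequality gives $m_r\le m_1^{2-r}m_2^{r-1}$, so it remains to prove $m_2(l)\lesssim1/n$ in the noncommuting case.

*Step 1: a characteristic function.* Put $\Omega=Z_p^{-1/2}G^{p/2}$ and $\mathbf L=\ln\sigma$. Let $\mathbf K=p\ln G$ on the support of $G$, and $\mathbf K=0$ on its kernel. Define

$$
V(s,s')=e^{is\mathbf L}\,\Omega\,e^{is'\mathbf L}e^{-i(s+s')\mathbf K},\qquad\chi(s,s')=\operatorname{tr}V(s,s')\,\Omega .
$$

Consider first the single-letter model. Both $V$ and $\Omega$ are unit vectors for $\|\cdot\|_2$. Hence $1-|\chi|^2$ is the squared norm of the component of $V$ orthogonal to $\Omega$. Near the origin,

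$$
V=\Omega+i\big[s\mathbf L\Omega+s'\Omega\mathbf L-(s+s')\Omega\mathbf K\big]+O(s^2+s'^2).
$$

We claim that the bracket is a multiple of $\Omega$ only when $s=s'=0$. Some $\tau_x$ does not commute with $\sigma$, so $\Omega_x$ does not commute with $\mathbf L$. Hence $\Omega_x$ has eigenvectors $v,v'$ with distinct eigenvalues $o,o'\ge0$ and $\langle v|\mathbf L|v'\rangle\ne0$. If the bracket is a multiple of $\Omega$, its $(v,v')$ and $(v',v)$ entries vanish. This means

$$
so'+s'o=so+s'o'=0.
$$

Since $o^2\ne o'^2$, the claim follows.

Consequently there are $c>0$ and $s_0\in(0,1)$ with $|\chi(s,s')|\le e^{-c(s^2+s'^2)}$ on $[-s_0,s_0]^2$. By (1), the corresponding function $\chi_n$ of the $n$-fold model satisfies $|\chi_n|=|\chi|^n$. Thus

$$
\iint_{[-s_0,s_0]^2}|\chi_n(s,s')|\,ds\,ds'\lesssim\frac1n.\tag{6}
$$

*Step 2: smoothing the projections.* Choose a Schwartz function $\varphi(y)=\int\hat\varphi(s)e^{isy}ds$ with $\varphi\ge0$, $\varphi\ge1$ on $[-1,1]$, and $\hat\varphi$ supported in $[-s_0,s_0]$. A large multiple of the squared Fourier transform of a smooth, even, nonnegative bump on $[-s_0/2,s_0/2]$ has these properties.

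Work in the $n$-fold model. Let $t\in[j,j+1]$, and put $\Omega_j=\Omega\Pi_j$ and $\varphi_t=\varphi(\mathbf L+l-t)$. Then

$$
\begin{aligned}
Z_p^{-1}e^j\operatorname{tr}(P_{j-l}\Pi_j)^2
&\le\operatorname{tr}P_{j-l}\Omega_jP_{j-l}\Omega_j\\
&\le\operatorname{tr}\varphi_t\Omega_j\varphi_t\Omega_j\\
&\le\operatorname{tr}\varphi_t\,\Omega\,\varphi_t\,\varphi(\mathbf K-t)\,\Omega .
\end{aligned}
$$

The first and third steps hold because, for self-adjoint $H$, the expression $\operatorname{tr}HYHY'$ is increasing in each of $Y,Y'\ge0$. They use $Z_p^{-1/2}e^{j/2}\Pi_j\le\Omega_j\le\Omega$ and $\Omega_j\le\varphi(\mathbf K-t)\Omega$. For the second step, expand in an eigenbasis of $\sigma$. Both sides are weighted sums of the squared moduli of the entries of $\Omega_j$, and the weights increase because $P_{j-l}\le\varphi_t$.

Integrate over $t\in[j,j+1]$ and sum over $j$. Fourier inversion gives

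$$
\begin{aligned}
m_2(l)&\le\int_{\mathbb R}\operatorname{tr}\big[\varphi_t\,\Omega\,\varphi_t\,\varphi(\mathbf K-t)\,\Omega\big]\,dt\\
&=2\pi\iint\hat\varphi(s)\hat\varphi(s')\hat\varphi(-s-s')\,e^{i(s+s')l}\chi_n(s,s')\,ds\,ds' .
\end{aligned}
$$

By (6), this is $O(1/n)$ uniformly in $l$. ∎

## 5 Reliability Function of Quantum Soft Covering

### 5.1 Problem Statement and Main Results

Let $M_n=\lceil e^{nR}\rceil$. Consider a random codebook $\mathcal C_n=(X^n(1),\dots,X^n(M_n))$ in which each codeword has law $P_X^{\otimes n}$. Its output state and its error are

$$
\rho^{\mathcal C_n}=\frac1{M_n}\sum_m\rho_{E^n}^{X^n(m)},\qquad
\Delta^{\rm sc}_{\alpha,n}=\frac1{\alpha-1}\ln\mathbb E\,Q_\alpha\big(\rho^{\mathcal C_n}\big\|\rho_E^{\otimes n}\big),
$$

as in [1]. For $\alpha=1$ the error is the expected relative entropy. The reliability function is $E_{\rm sc}^{(\alpha)}=\liminf_n-\frac1n\ln\Delta^{\rm sc}_{\alpha,n}$. Put $R_p=\frac d{dp}[(p-1)I_p]$.

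**Theorem 9.** *Let $\rho_{XE}\ne\rho_X\otimes\rho_E$, $0<\alpha<2$, $a=\max\{\alpha,1\}$ and $R>I_a$. If the codewords are three-wise independent, then*

$$
E_{\rm sc}^{(\alpha)}=\max_{a\le p\le2}(p-1)(R-I_p),\qquad
\Delta^{\rm sc}_{\alpha,n}\asymp n^{-\kappa}e^{-nE_{\rm sc}^{(\alpha)}} .
$$

*Here $\kappa$ is given by (3), with $p_*$ the maximizer. Regimes I, II and III are $R\le R_a$, $R_a<R<R_2$ and $R\ge R_2$, respectively. If in addition $\alpha>1$ and $R<R_\alpha$, then*

$$
\Delta^{\rm sc}_{\alpha,n}\sim\frac{M_n^{1-\alpha}e^{n(\alpha-1)I_\alpha}}{\alpha-1}.
$$

**Remark 1.** The exponent has the form found classically in [5]. The case $\alpha=1/2$ also gives the order of the squared purified distance between the joint codebook–output state and its target. The proof shows that the upper bound needs only pairwise independence, and that for $R<R_2$ the lower bound needs no independence.

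### 5.2 Reliability Function and Exact Order for $\alpha\in(0,2)$

We prove both directions for a general $n$-fold model, so that they apply again in Sect. 6.

**Proposition 10.** *Let $0<\alpha<2$ and assume (2). Every sample of the $n$-fold model that satisfies (P) has $\Delta_\alpha\lesssim\Phi_n$. In regime I, $\Delta_\alpha\le Z_\alpha/(\alpha-1)$.*

*Proof.* If $\alpha\le1$, choose $\alpha_0\in(1,2)$ with $\psi'(\alpha_0)<0$. Then (2) holds for $\alpha_0$, with the same regime and the same $p_*$, and $\Delta_\alpha\le\Delta_{\alpha_0}$. We may therefore assume $1<\alpha<2$.

Proposition 4(a) gives $\Delta_\alpha\le J/(\alpha-1)$, so it suffices to bound $J$. Put $\nu=\frac1\alpha-\frac12>0$.

***Regime I.*** Theorem 3 gives $J\le Z_\alpha$.

***Regime II.*** Take $p=p_*\in(\alpha,2)$. Then $\psi'(p)=0$ and $\psi(p)<0$, so Theorem 8 applies by Lemma 1. Put

$$
\gamma=\frac1{2\alpha}-\frac1{2p}>0,\qquad\zeta=\frac1p-\frac12>0.
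$$

Then $A=\sigma^\gamma G\sigma^\gamma$ is the finite sum of the families

$$
A_{l,l'}=\sum_j\sigma^\gamma P_{j-l}\,G\Pi_j\,P_{j-l'}\sigma^\gamma,\qquad l,l'\in\mathbb Z .
$$

For fixed $(l,l')$ the summands have orthogonal ranges and orthogonal supports. Hence their $\|\cdot\|_\alpha^\alpha$ add, and so do their $\|\cdot\|_B^2$.

For $1\le r\le2$, Hölder's inequality gives

$$
\|P_kG\Pi_jP_{k'}\|_r^r\le e^{r(j+1)/p}\big[\operatorname{tr}(\Pi_jP_k\Pi_j)^r\,\operatorname{tr}(\Pi_jP_{k'}\Pi_j)^r\big]^{1/2}.
$$

Also $\sigma^\gamma P_k\le e^{\gamma(k+1)}P_k$. On the block $(k,k')$, the weight in $\|\cdot\|_B^2$ is at most $e^{-\nu(k+k')-\nu|k-k'|}$.

Write $s=l+l'$ and $d=l-l'$. Since $2\alpha\gamma+\alpha/p=1$ and $2\gamma-\nu=-\zeta$, the powers of $e^j$ combine to $e^j$ in both norms. Cauchy–Schwarz in $j$ and Theorem 8 then give, uniformly in $(l,l')$,

$$
\|A_{l,l'}\|_\alpha^\alpha\lesssim Z_p\,e^{-\alpha\gamma s}\sqrt{m_\alpha(l)m_\alpha(l')}\lesssim Z_p\,n^{-1/2}\eta^{\alpha-1}e^{-\alpha\gamma s},\tag{7}
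$$

$$
\|A_{l,l'}\|_B^2\lesssim Z_p\,e^{\zeta s-\nu|d|}\sqrt{m_2(l)m_2(l')}\lesssim Z_p\,n^{-1/2}\eta\,e^{\zeta s-\nu|d|}.\tag{8}
$$

Let $Y$ be the sum of those $A_{l,l'}$ with $s\le\theta+\nu|d|/(2\zeta)$, and let $Y'=A-Y$. The threshold grows with the distance from the diagonal, which makes both of the following sums converge. Apply the triangle inequality to (7) and (8), and sum the geometric series in $s$:

$$
\|Y\|_B\lesssim\big(Z_pn^{-1/2}\eta\big)^{1/2}e^{\zeta\theta/2}\sum_{d\in\mathbb Z}e^{-\nu|d|/4},
$$

$$
\|Y'\|_\alpha\lesssim\big(Z_pn^{-1/2}\eta^{\alpha-1}\big)^{1/\alpha}e^{-\gamma\theta}\sum_{d\in\mathbb Z}e^{-\gamma\nu|d|/(2\zeta)} .
$$

Theorem 3 yields, uniformly in $\theta$,

$$
J\lesssim Z_p\,n^{-1/2}\big(\eta\,e^{\zeta\theta}+\eta^{\alpha-1}e^{-\alpha\gamma\theta}\big).
$$

Choose $e^\theta=\eta^{-2p}$. Since $2p\zeta=2-p$ and $2p\alpha\gamma=p-\alpha$, both terms in parentheses equal $\eta^{p-1}$. Thus $J\lesssim\Phi_n$.

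***Regime III.*** Let $\lambda_i=b_i^\alpha$ be the eigenvalues of $\sigma$. Give $(x,i,j)$ the probability

$$
Z_2^{-1}\mu_x|\langle u_i|\tau_x|u_j\rangle|^2(\lambda_i\lambda_j)^{-1/2},
$$

and put $\ell=\ln(\lambda_i/\lambda_j)$. Theorem 3 and direct substitution give

$$
J\le C_\alpha\|A\|_B^2=C_\alpha Z_2\,\mathbb E\,e^{-\nu|\ell|}.\tag{9}
$$

The expectation is at most one, which suffices in the commuting case. Otherwise the single-letter variable $\ell$ is symmetric and not identically zero, so it has positive variance. In the $n$-fold model, $\ell$ is a sum of $n$ independent copies. Lemma 15(a), summed over unit intervals, gives $\mathbb Ee^{-\nu|\ell|}\lesssim n^{-1/2}$. ∎

**Proposition 11.** *The following hold for the $n$-fold model.*

*(a) Let $\alpha>1$ be arbitrary, with $\psi(\alpha)<0\le\psi'(\alpha)$. Then $\Delta_\alpha\gtrsim Z_\alpha$ for every sample. If $\psi'(\alpha)>0$, then $\Delta_\alpha\ge(1-o(1))Z_\alpha/(\alpha-1)$, uniformly over samples.*

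*(b) Let $0<\alpha<2$ and assume (2). In regime II, $\Delta_\alpha\gtrsim\Phi_n$ for every sample.*

*(c) Let $0<\alpha<2$ and assume (2). In regime III, $\Lambda(f_2)\gtrsim\Phi_n$.*

*Proof.* (a) Since $Z_\alpha\to0$, it suffices to bound $\mathbb EQ_\alpha-1$ by Proposition 7. Let $\bar K,\bar L$ be the single-letter means.

If $\psi'(\alpha)>0$, Lemma 1 lets us choose $\bar L<r<r'<\bar K$. Take $\beta=nr$ and $u=n(r'-r)$. The probability in Proposition 7 tends to one by the law of large numbers. Let $n\to\infty$ and then $\epsilon\to0$.

If $\psi'(\alpha)=0$, then $\bar K=\bar L$. The pair $(K-n\bar L,L-n\bar L)/\sqrt n$ converges in law to a centered Gaussian pair $(g,g')$, with $\operatorname{Var}(g-g')>0$ by Lemma 1. The event $g'<g$ has probability $1/2$. Hence there are rationals $r<r'$ with $\Pr(g'<r,\ g>r')>0$. Take

$$
\beta=n\bar L+r\sqrt n,\qquad u=(r'-r)\sqrt n,\qquad\epsilon=1/2.
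$$

The probability in Proposition 7 then stays bounded away from zero, while $e^{-u}\to0$.

For (b) and (c), take $p=p_*$. Note that $K-\lfloor L\rfloor$ differs by less than $3$ from a sum of $n$ independent copies of the single-letter variable $K-L$.

(b) These copies are centered and have positive variance. By Lemma 15(b), there are $c>0$ and a positive integer $w$ with the following property. For large $n$ and $0\le\theta\le n^{1/4}$, the set $\mathcal S=\{(h,k):\theta\le K_h-k<\theta+w\}$ satisfies

$$
\sum_{\mathcal S}\omega_hq_h(k)\ge c/\sqrt n .
$$

Each $h$ occurs in $\mathcal S$ with exactly $w$ integers $k$, so the weights $\omega_h/w$ form a probability distribution on $\mathcal S$. Lemma 2 and Jensen's inequality give

$$
\Lambda(f_1)\ge Z_pe^{-\theta-w}\sum_{\mathcal S}\omega_hf_1\big(e^{\theta/p}q_h(k)\big)\ge Z_pe^{-\theta-w}\,w\,f_1\Big(\frac{c\,e^{\theta/p}}{w\sqrt n}\Big).\tag{10}
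$$

The choice $e^{\theta/p}=7w\sqrt n/c$ yields $\Lambda(f_1)\gtrsim Z_pn^{-p/2}$.

In the commuting case $q_h(k)\in\{0,1\}$. The first inequality in (10), with $\theta=p\ln7$, then yields $\Lambda(f_1)\gtrsim Z_pn^{-1/2}$. In both cases, Proposition 6(a) and Lemma 5 finish the proof.

(c) Now $p=2$, and the copies have nonpositive mean. By the central limit theorem, or trivially if the variance vanishes, $\Pr(K-\lfloor L\rfloor\le3)\ge1/3$ for large $n$. By Chebyshev's inequality, $\lfloor L\rfloor$ lies with probability at least $5/6$ in a set $\mathcal I$ of $O(\sqrt n)$ integers. Hence $\mathcal S=\{(h,k):K_h-k\le3,\ k\in\mathcal I\}$ satisfies $\sum_{\mathcal S}\omega_hq_h(k)\ge1/6$. Lemma 2 gives

$$
\Lambda(f_2)\ge\frac{Z_2}{1+e^{3/2}}\sum_{\mathcal S}\omega_hq_h(k)^2 .
$$

By Cauchy–Schwarz the sum is at least $1/(36|\mathcal I|)\gtrsim n^{-1/2}$. In the commuting case it is at least $1/6$. ∎

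*Proof of Theorem 9.* Take $\sigma=\rho_E$, $\mu_x=e^RP_X(x)$, $\tau_x=e^{-R}\rho_E^x$ and $c_n=M_ne^{-nR}$. Then $\psi(p)=(p-1)(I_p-R)$ and $\psi'(p)=R_p-R$. The condition $R>I_a$ is (2).

Let $N_{x^n}$ count the codewords equal to $x^n$. This is a sample of the $n$-fold model, with $\hat\tau=\rho^{\mathcal C_n}$. It satisfies (T). It also satisfies (P), because pairwise independence gives

$$
\mathbb EN_{x^n}N_{y^n}=(1-1/M_n)\mu_{x^n}\mu_{y^n}+\delta_{x^ny^n}\mu_{x^n}.
$$

Proposition 10 gives the upper bound. Proposition 11(a),(b) gives the lower bound in regimes I and II. The asymptotic equivalence follows from the same statements, since $Z_\alpha=M_n^{1-\alpha}e^{n(\alpha-1)I_\alpha}$.

In regime III, the correction in Proposition 6(b) is $\delta=M_n^{-1}\operatorname{tr}\sigma T\le e/M_n$. On the other hand, $\Phi_n\ge n^{-1/2}e^{n(I_2-R)}$, and $I_2>0$ because the state is not a product. Thus $\delta=o(\Phi_n)$. Propositions 6(b) and 11(c), together with Lemma 5, give the lower bound. ∎

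## 6 Reliability Function of Quantum Privacy Amplification

### 6.1 Problem Statement and Main Results

Let $M_n=\lceil e^{nR}\rceil$, and let $F:\mathcal X^n\to\{1,\dots,M_n\}$ be a random function. It is *2-universal* if any two distinct inputs collide with probability at most $1/M_n$. It is *strongly 3-universal* if its values are uniform and three-wise independent. The second property implies the first, and random binning has both. Put

$$
\mathcal R_F=\sum_{x^n}P_X^{\otimes n}(x^n)\,|F(x^n)\rangle\langle F(x^n)|\otimes\rho_{E^n}^{x^n},\qquad
\Delta^{\rm pa}_{\alpha,n}=\frac1{\alpha-1}\ln\mathbb E\,Q_\alpha\Big(\mathcal R_F\Big\|\frac{\mathbb 1}{M_n}\otimes\rho_E^{\otimes n}\Big).
$$

For $\alpha=1$ we again use the expected relative entropy. Let $E_{\rm pa}^{(\alpha)}=\liminf_n-\frac1n\ln\Delta^{\rm pa}_{\alpha,n}$. Let $\Delta^{\rm opt}_{\alpha,n}$ be the minimum of the error over all deterministic functions, and put $\hat R_p=\frac d{dp}[(p-1)H_p]$.

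**Theorem 12.** *Let $0<\alpha<2$, $a=\max\{\alpha,1\}$ and $0<R<H_a$. For strongly 3-universal hashing,*

$$
E_{\rm pa}^{(\alpha)}=\max_{a\le p\le2}(p-1)(H_p-R),\qquad
\Delta^{\rm pa}_{\alpha,n}\asymp n^{-\kappa}e^{-nE_{\rm pa}^{(\alpha)}}.\tag{11}
$$

*Here $\kappa$ is given by (3), with $p_*$ the maximizer. Regimes I, II and III are $R\ge\hat R_a$, $\hat R_2<R<\hat R_a$ and $R\le\hat R_2$, respectively.*

**Theorem 13.** *(a) Let $0<\alpha<2$, $a=\max\{\alpha,1\}$ and $\max\{0,\hat R_2\}<R<H_a$. Then $\Delta^{\rm opt}_{\alpha,n}$ has the order in (11), and so does $\Delta^{\rm pa}_{\alpha,n}$ for every sequence of 2-universal ensembles. If in addition $\alpha>1$ and $R>\hat R_\alpha$, then for these ensembles*

$$
\Delta^{\rm opt}_{\alpha,n}\sim\Delta^{\rm pa}_{\alpha,n}\sim\frac{M_n^{\alpha-1}e^{-n(\alpha-1)H_\alpha}}{\alpha-1}.
$$

*(b) Let $\alpha>2$ and $0<R<H_\alpha$, and suppose that $(\alpha-1)(H_\alpha-R)\le H_2^{(\alpha)}-R$. Then*

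$$
\Delta^{\rm opt}_{\alpha,n}\asymp e^{-n(\alpha-1)(H_\alpha-R)},
$$

*and random binning attains this order.*

**Remark 2.** In regime III the converse does not extend to all 2-universal ensembles. Take a uniform source on four letters, trivial $E$ and $R=\ln2$. A uniformly random function with bins of equal size is 2-universal and has zero error.

### 6.2 Ensemble and Optimal Errors

Take $\sigma=\rho_E$, $\mu_x=e^{-R}$, $\tau_x=e^RP_X(x)\rho_E^x$ and $c_n=e^{nR}/M_n$. Then

$$
\psi(p)=(p-1)(R-H_p),\qquad\psi'(p)=R-\hat R_p .
$$

Let $z$ be a uniform bin, independent of $F$, and put $N_{x^n}=\mathbf 1\{F(x^n)=z\}$. This is a sample of the $n$-fold model for every $F$, including a deterministic one. The block of $\mathcal R_F$ at $z$ is $\hat\tau/M_n$, and the corresponding block of the target is $\rho_E^{\otimes n}/M_n$. By homogeneity, $\Delta_\alpha=\Delta^{\rm pa}_{\alpha,n}$.

If $F$ is 2-universal, then (P) holds. If $F$ is strongly 3-universal, then (T) holds, with one variable $\xi_{x^n}\in\{x^n,0\}$ for each source string.

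*Proof of Theorem 12.* The condition $R<H_a$ is (2). Proposition 10 gives the upper bound, and Proposition 11(a),(b) gives the lower bound in regimes I and II.

In regime III, the correction in Proposition 6(b) is

$$
\delta=M_n^{-2}\sum_{x^n}\operatorname{Tr}\tau_{x^n}T_{x^n}=\Lambda(f_2)/M_n .
$$

Since $R>0$, we get $\Delta_{1/2}\ge\Lambda(f_2)/60$ for large $n$. Proposition 11(c) and Lemma 5 finish the proof. ∎

*Proof of Theorem 13.* Every ensemble contains a function whose error is at most the error of the ensemble. Thus $\Delta^{\rm opt}_{\alpha,n}\le\Delta^{\rm pa}_{\alpha,n}$.

(a) We are in regime I or II. The lower bounds of Proposition 11(a),(b) hold uniformly over all samples, and hence over all functions. Proposition 10 applies to every 2-universal ensemble. The last claim follows from the same statements, with $Z_\alpha=M_n^{\alpha-1}e^{-n(\alpha-1)H_\alpha}$.

(b) We use two results of [1] for $\alpha>2$. First, $H_2^{(\alpha)}\le H_2$. Second, their one-shot bound for random binning, together with additivity, gives

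$$
\mathbb EQ_\alpha\Big(\mathcal R_F\Big\|\frac{\mathbb 1}{M_n}\otimes\rho_E^{\otimes n}\Big)-1\le C_\alpha\Big(M_ne^{-nH_2^{(\alpha)}}+M_n^{\alpha-1}e^{-n(\alpha-1)H_\alpha}\Big).
$$

Under our hypothesis the right side is $O(e^{n\psi(\alpha)})$. The hypothesis also gives

$$
\psi(2)=R-H_2\le R-H_2^{(\alpha)}\le\psi(\alpha)<0.
$$

By convexity, $\psi'(\alpha)\ge0$. Proposition 11(a) now gives the matching lower bound for every function. ∎

## 7 Conclusion and Discussion

Together with [1], Theorems 9 and 12 give the reliability functions of i.i.d. codebooks and random binning for every order $0<\alpha<\infty$, at rates strictly on the reliable side of the threshold.

Formula (9) shows why the mixed-order divergence appears only above order two. The quadratic form there equals $Z_2\,\mathbb Ee^{-\nu|\ell|}$, with $\nu=1/\alpha-1/2$. For $\alpha>2$ we have $\nu<0$. By the symmetry of $\ell$, the expression is then within a factor of two of $Z_2\,\mathbb Ee^{\nu\ell}$, which is the mixed-order trace functional. For $1<\alpha<2$ we have $\nu>0$, and noncommutativity changes the expression only by a factor of order $n^{-1/2}$.

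Several questions are not addressed here.

1. We identify the leading constant only in the interior of regime I. In the other regimes it may oscillate when the relevant logarithmic spectra lie on a lattice.
2. Our soft covering converse concerns random codewords of law $P_X^{\otimes n}$, and our privacy amplification converse in regime III concerns strongly 3-universal ensembles. Neither determines the performance of the best deterministic construction.
3. Theorems 3 and 8 do not involve the sampling mechanism. They may therefore help with Rényi errors in convex splitting and decoupling.

## Appendix A. Auxiliary Lemmas

**Lemma 14.** *Let $Y,Y'\ge0$ be matrices.*

*(a) (Peierls; see [21].) For convex $f$ and any orthonormal basis $(v_i)$, $\operatorname{Tr}f(Y)\ge\sum_if(\langle v_i|Y|v_i\rangle)$. Moreover, $\operatorname{Tr}f$ is convex and does not increase under pinching.*

*(b) (Rotfel'd.) If $f$ is convex and $f(0)=0$, then $\operatorname{Tr}f(Y+Y')\ge\operatorname{Tr}f(Y)+\operatorname{Tr}f(Y')$.*

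*(c) (Löwner–Heinz; Birman–Koplienko–Solomyak; see [21, 22].) For $0<\theta<1$, the function $t^\theta$ is operator monotone and operator concave, and $\|(Y+Y')^\theta-Y^\theta\|_r\le\|Y'^\theta\|_r$ for $r\ge1$.*

*(d) (Clarkson–McCarthy [23].) For $r\ge2$,*

$$
\Big\|\frac{Y+Y'}2\Big\|_r^r+\Big\|\frac{Y-Y'}2\Big\|_r^r\le\frac{\|Y\|_r^r+\|Y'\|_r^r}2.
$$

*(e) ([24, 25].) For $1<\alpha\le2$, the Bregman divergence*

$$
\mathfrak B_\alpha(Y,Y')=\operatorname{Tr}Y^\alpha-\operatorname{Tr}Y'^\alpha-\alpha\operatorname{Tr}Y'^{\alpha-1}(Y-Y')
$$

*is jointly convex.*

Part (b) follows from (a). For the block row $V=(Y^{1/2}\ \ Y'^{1/2})$, we have $VV^*=Y+Y'$, while $V^*V$ pinches to $Y\oplus Y'$. The inequalities extend to families by summing over $x$ with the weights $\mu_x$.

**Lemma 15.** *Let $\Sigma_n$ be a sum of $n$ independent copies of a finitely supported real random variable with positive variance.*

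*(a) $\sup_t\Pr(t\le\Sigma_n\le t+1)\le C/\sqrt n$ for some constant $C$.*

*(b) If the mean is zero, there is $w>0$ such that $\Pr(t\le\Sigma_n<t+w)\ge1/\sqrt n$ for all large $n$ and all $|t|\le\sqrt n$.*

*Proof.* By the Berry–Esseen theorem, the probability of any interval differs from its Gaussian approximation by at most $C_0/\sqrt n$. The approximating density is $O(n^{-1/2})$ everywhere, which gives (a). In the centered case it is at least $c_0/\sqrt n$ on $[-2\sqrt n,2\sqrt n]$. Taking $w=(C_0+1)/c_0$ gives (b). ∎
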